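# Submodular Minimization Under DNNF Constraints of Small Dissimilarity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the hard constraints of an optimization problem are known in advance, they can be compiled into a circuit and reused with many cost functions. Koriche, Le Berre, Lonca and Marquis showed that minimizing a sum of submodular potentials is fixed-parameter tractable under tree-shaped structured `DNNF` circuits and under sentential decision diagrams. The respective parameters are the weak and the strong dissimilarity between the cost function and the circuit. We derive both theorems from one algorithm, which expands the circuit into terms and prunes long lists. Its analysis consists of an exchange argument and a count. As in the original proof, polynomial-time submodular minimization is used as a subroutine. The argument needs neither structuredness nor determinism. For `DNNF` circuits with binary and-nodes, it covers all trees under the weak parameter and all circuits under the strong one.

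## 1 INTRODUCTION

In product configuration and similar applications, one set of feasible solutions is optimized many times. The rules saying which components fit together are stable, while each customer brings a new cost function. It is then worthwhile to compile the rules into a form suited to optimization. Decomposable negation normal form, or `DNNF` [4], is a standard choice, since it supports linear minimization in polynomial time [6].

Submodular costs are the natural next case. They are easy to minimize without constraints, but the problem is NP-hard even under very restricted `DNNF` constraints [10]. One therefore looks for *fixed-parameter tractable* (FPT) algorithms [7], whose running time is a polynomial in the input size multiplied by a function of some parameter. Koriche, Le Berre, Lonca and Marquis [10] introduced two such parameters, the weak dissimilarity $\delta$ and the strong dissimilarity $\delta^*$, which measure how badly the scopes of the cost function fit the circuit. Their main result [10, Theorems 2 and 3] is that submodular minimization is FPT with respect to $\delta$ for tree-shaped structured circuits (`acy-SDNNF`), and with respect to $\delta^*$ for sentential decision diagrams (`SDD`).

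Their proof has four components. A recursion over the circuit computes the dissimilarities and the variables responsible for them. Branching on those variables reduces the problem to dissimilarity zero. A top-down algorithm then handles trees, and a separate bottom-up algorithm handles decision diagrams. Each algorithm rewrites the cost function from node to node and has its own correctness proof.

We replace all four components with one procedure. It converts the circuit into a disjunction of terms, from the leaves upwards. When the list at a node becomes long, it keeps one best term for each assignment of that node's *boundary*. The procedure never changes the cost function and never computes a dissimilarity. It is correct for every cost function and every `DNNF` circuit with binary and-nodes, so the parameters are needed only to bound the lengths of the lists.

The complete proof consists of Propositions 1–3 and Theorem 1. It also gives the result for larger circuit classes and smaller parameters. Section 5.3 collects complements on which the proof does not depend.

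## 2 THE FRAMEWORK

Let $X$ be a finite set of Boolean variables. An *interpretation* is a vector $\mathbf x\in\{0,1\}^X$. A *term* is a conjunction of literals, the empty term being $\top$. We identify an assignment to a subset of $X$ with the term that describes it.

A *cost function* is a sum $f=\sum_{i=1}^m f_i$ of *potentials* with values in $\mathbb Q_+\cup\{\infty\}$. Each $f_i$ comes with a *scope* $Y_i\subseteq X$ and depends only on the variables in $Y_i$. The set of scopes is denoted by $\mathcal H_f$.

**Definition 1.** For a circuit language $\mathcal L$ and a family $\mathcal F$ of cost functions, **MIN**$[\mathcal L,\mathcal F]$ is the following task.

- **Input:** a circuit $C\in\mathcal L$ and a cost function $f\in\mathcal F$ over $X$.
- **Output:** a model of $C$ of least cost, or $\bot$ if $C$ has no model of finite cost.

## 3 REPRESENTING HARD CONSTRAINTS

A *circuit* is a rooted directed acyclic graph whose leaves are literals, $\top$ or $\bot$, and whose internal nodes are and-nodes or or-nodes. Its size $|C|$ is its number of arcs. We identify a node $N$ with the formula it computes, and write $\mathit{Var}(N)$ for the set of variables occurring at or below $N$.

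**Definition 2.** A circuit is in `DNNF` if the children of each and-node have pairwise disjoint sets of variables. It is in `bDNNF` if, moreover, each and-node has exactly two children. The language `acy-bDNNF` consists of the `bDNNF` circuits that are trees.

Or-nodes may have any number of children. Following [10], a binary and-node is a *Shannon node* if at least one of its children is a leaf, and a *decomposition node* otherwise.

Structured circuits (`SDNNF`) [13] and sentential decision diagrams [5] satisfy further conditions, which we shall not use. In [10] both have binary and-nodes, and `acy-SDNNF` consists of the structured circuits that are trees. Thus

$$\texttt{acy-SDNNF}\subseteq\texttt{acy-bDNNF}\qquad\text{and}\qquad\texttt{SDD}\subseteq\texttt{SDNNF}\subseteq\texttt{bDNNF}.$$

## 4 REPRESENTING COST FUNCTIONS

A function $g$ is *submodular* if $g(\mathbf x\wedge\mathbf y)+g(\mathbf x\vee\mathbf y)\le g(\mathbf x)+g(\mathbf y)$ for all $\mathbf x,\mathbf y$, where $\wedge$ and $\vee$ act coordinatewise. The family `SUB` consists of the sums of submodular potentials, each given by a table or a polynomial-time value oracle.

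Apart from reading the scopes, our algorithm accesses $f$ only through the quantity

$$\operatorname{val}(t)=\min\{f(\mathbf x):\mathbf x\models t\},$$

where $t$ is a term and $\min\varnothing=\infty$. A *call* computes $\operatorname{val}(t)$, together with a minimizer if the value is finite.

For $f\in\texttt{SUB}$, a call takes polynomial time. This is the subroutine that [10] also uses, and it rests on the following classical theorem [9, 12, 14]: *a rational-valued submodular function given by a value oracle can be minimized in polynomial time over any sublattice of $\{0,1\}^X$ (ring family) specified by unit clauses and implications $x\to y$.* The literals of $t$ are just additional unit clauses.¹

> ¹ The points where a submodular potential is finite form such a sublattice, whose clauses can be read off a table. For an oracle potential that takes the value $\infty$, we take these clauses to be supplied. Some such convention is implicit in the premise of [10] that unconstrained minimization over `SUB` is polynomial, because a function that is finite at a single unknown point is submodular. Any convention that makes calls polynomial will do.

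We now recall the parameters of [10], whose definition applies unchanged to `bDNNF`.

**Definition 3 (Dissimilarity).** A set $Y\subseteq X$ is *compatible*

- with a decomposition node $N=N_1\wedge N_2$ if it is disjoint from $\mathit{Var}(N)$ or contained in one of $\mathit{Var}(N_1)$ and $\mathit{Var}(N_2)$;
- with an or-node $N$ if it is disjoint from $\mathit{Var}(N)$ or contained in it.

Let $\delta(Y,C)$ be the least size of a set $Z\subseteq Y$ such that $Y\setminus Z$ is compatible with all decomposition nodes of $C$. Define $\delta^*(Y,C)$ in the same way, requiring compatibility with all or-nodes too. The *weak* and *strong dissimilarities* are

$$\delta=\sum_{Y\in\mathcal H_f}\delta(Y,C)\qquad\text{and}\qquad\delta^*=\sum_{Y\in\mathcal H_f}\delta^*(Y,C).$$

Clearly $\delta\le\delta^*$. We shall use these parameters one node at a time.

**Definition 4 (Boundary).** A node $N$ divides each scope $Y$ into two *sides*, $Y\cap\mathit{Var}(N)$ and $Y\setminus\mathit{Var}(N)$, either of which may be empty. The *boundary* $B(N)$ is the union, over all $Y\in\mathcal H_f$, of the smaller side of $Y$. In a tie we take the first side.

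**Proposition 1.** *If $N$ is a child of a decomposition node, then $|B(N)|\le\delta$. If $N$ is an or-node, then $|B(N)|\le\delta^*$.*

**Proof** Suppose $Y\setminus Z$ is compatible with the decomposition node in the first case, or with $N$ in the second. Then $Y\setminus Z$ is contained in $\mathit{Var}(N)$ or disjoint from it, so $Z$ contains a whole side of $Y$. The smaller side therefore has size at most $\delta(Y,C)$, respectively $\delta^*(Y,C)$. Now sum over the scopes. □

## 5 COMPLEXITY RESULTS

We first give the algorithm and prove it correct. We then bound its running time in the two cases of interest.

### 5.1 Minimization under bDNNF

At each node $N$, Algorithm 1 builds a list $E(N)$ of terms and keeps a sublist $L(N)$.

---

**Algorithm 1:** EP: Expand and Prune

**Input:** a `bDNNF` circuit $C$ with root $R$, and a cost function $f$

1. For each node $N$, children before parents:
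   - **Expand.** Set
   $$E(N)=\begin{cases}\varnothing&\text{if }N=\bot,\\ \{N\}&\text{if $N$ is $\top$ or a literal},\\ L(N_1)\cup\dots\cup L(N_q)&\text{if }N=N_1\vee\dots\vee N_q,\\ \{t_1\wedge t_2: t_1\in L(N_1),\ t_2\in L(N_2)\}&\text{if }N=N_1\wedge N_2.\end{cases}$$
   - **Prune.** If $|E(N)|\le 2^{|B(N)|}$, set $L(N)=E(N)$. Otherwise, form $L(N)$ by choosing, for each assignment $\mathbf z$ to $B(N)$, one term $t\in E(N)$ that minimizes $\operatorname{val}(t\wedge\mathbf z)$.
2. Choose $t\in L(R)$ minimizing $\operatorname{val}(t)$, and return a cheapest model of $t$. If no term of $L(R)$ has finite value, return $\bot$.

---

**Example 1.** Let $C=N\wedge\bar c$ with $N=ab\vee a\bar b\vee\bar ab$, and let $f=2a+3|b-c|$. Then $B(N)=\{b\}$, so the three terms at $N$ are pruned to two: $\bar ab$ for $b=1$, and $a\bar b$ for $b=0$. At the root, $\bar ab\bar c$ costs 3 and $a\bar b\bar c$ costs 2, so the latter is returned. Keeping only the cheapest term at $N$, namely $\bar ab$, would have lost the optimum.

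**Proposition 2.** EP *solves* **MIN** *for every* `bDNNF` *circuit and every cost function.*

**Proof** By construction, every term of $E(N)$ implies $N$ and uses only variables of $\mathit{Var}(N)$. It therefore suffices to prove the following claim for the root. We prove it for all nodes by induction.

> Every finite-cost model of $N$ can be turned into a model of a term of $L(N)$ by changing only variables of $\mathit{Var}(N)$, without increasing its cost.

*Expansion.* We first obtain the claim with $E(N)$ in place of $L(N)$. At a leaf, no change is needed. At an or-node, apply the induction hypothesis to a satisfied child. At an and-node, apply it to the two children in turn. They share no variable, so the first change preserves the truth of the second child, and the second change preserves the term obtained for the first.

*Pruning.* Suppose that $E(N)$ is pruned. By the previous step, we may start from a finite-cost model $\mathbf x$ of some $s\in E(N)$. Let $\mathbf z$ be the restriction of $\mathbf x$ to $B(N)$, and let $t$ be the term kept for $\mathbf z$. Then $\operatorname{val}(t\wedge\mathbf z)\le\operatorname{val}(s\wedge\mathbf z)\le f(\mathbf x)<\infty$. Let $\mathbf y$ be a cheapest model of $t\wedge\mathbf z$.

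Exchange the values of $\mathbf x$ and $\mathbf y$ on $\mathit{Var}(N)$. This turns $\mathbf x$ into a model $\mathbf x'$ of $t$, and $\mathbf y$ into a model $\mathbf y'$ of $s\wedge\mathbf z$. Since $\mathbf x$ and $\mathbf y$ agree on $B(N)$, they agree on a whole side of each scope. Restricted to that scope, the pair $(\mathbf x',\mathbf y')$ is therefore either $(\mathbf x,\mathbf y)$ or $(\mathbf y,\mathbf x)$. Summing over the potentials gives

$$f(\mathbf x')+f(\mathbf y')=f(\mathbf x)+f(\mathbf y)<\infty .$$

But $f(\mathbf y')\ge\operatorname{val}(s\wedge\mathbf z)\ge\operatorname{val}(t\wedge\mathbf z)=f(\mathbf y)$. Hence $f(\mathbf x')\le f(\mathbf x)$, as required. □

### 5.2 Submodular Minimization under acy-SDNNF and SDD

It remains to count terms. Put $n=|C|+1$, which bounds both the number of nodes and the number of children of any node.

**Proposition 3.** *Let $C$ be a* `bDNNF` *circuit with $|B(N)|\le k$ for every child $N$ of a decomposition node. Suppose that*

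*(a) $C$ is a tree, or*

*(b) $|B(N)|\le k$ also holds for every or-node $N$.*

*Then* EP *makes $\mathcal O(16^kn^3)$ calls, and its remaining work takes time $16^k$ times a polynomial.*

**Proof** We show that $|E(N)|\le4^kn$ for every node. Pruning ensures that $|L(N)|\le\min(|E(N)|,2^{|B(N)|})$. So $|E(N)|$ is at most

- $1$ at a leaf;
- $2^k\cdot2^k$ at a decomposition node;
- $|L(M)|$ at a Shannon node whose children are a leaf and $M$;
- the sum of $|L(M)|$ over the children $M$ at an or-node.

In case (a), induction bounds $|E(N)|$ by $4^k$ times the number of leaves of the subtree rooted at $N$. In case (b), or-nodes keep at most $2^k$ terms, so induction gives $|L(N)|\le4^k$ at every node. In both cases $|E(N)|\le4^kn$.

When $E(N)$ is pruned, this takes $|E(N)|\,2^{|B(N)|}<|E(N)|^2$ calls. Step 2 takes at most $|E(R)|$ calls. Boundaries are computed in polynomial time, and all other work is polynomial per term or call. □

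**Theorem 1.** **MIN**[`acy-bDNNF`, `SUB`] *is* FPT *with respect to $\delta$, and* **MIN**[`bDNNF`, `SUB`] *is* FPT *with respect to $\delta^*$. In particular,* **MIN**[`acy-SDNNF`, `SUB`] *is* FPT *with respect to $\delta$, and* **MIN**[`SDD`, `SUB`] *is* FPT *with respect to $\delta^*$.*

**Proof** EP is correct by Proposition 2, and each call takes polynomial time. By Proposition 1, we may apply Proposition 3(a) with $k=\delta$ to trees, and Proposition 3(b) with $k=\delta^*$ to all `bDNNF` circuits. □

### 5.3 Refinements

The proof uses less than a bound on the dissimilarity. Let $\beta$ be the largest size of a boundary at a child of a decomposition node. Let $\beta^*$ be the largest size at such a child or at an or-node. Empty maxima are 0. By Proposition 1, $\beta\le\delta$ and $\beta^*\le\delta^*$.

**Corollary 1.** *Theorem 1 holds with $\beta$ and $\beta^*$ in place of $\delta$ and $\delta^*$.*

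**Proof** Take $k=\beta$ or $k=\beta^*$ in Proposition 3. □

The gap can be large. Let $f=\sum_{i<p}|x_i-x_{i+1}|$, and let $C$ be the usual ordered decision diagram for the parity of $x_1,\dots,x_p$. Its and-nodes are all Shannon nodes, and its or-nodes have the variable sets $\{x_i,\dots,x_p\}$ for $i<p$. Thus $\beta^*\le1$, whereas $\delta^*\ge p-2$.

The quadratic result [10, Theorem 1] also follows, although the original proof of that result is already short and gives a better running time. Let $\texttt{POLY}_2$ denote the sums of arbitrary potentials with scopes of size at most two.

**Corollary 2.** **MIN**[`DNNF`, $\texttt{POLY}_2$] *is* FPT *with respect to the number $k$ of binary scopes.*

**Proof** Make all and-nodes binary. A binary scope contributes at most one variable to a boundary, and a smaller scope contributes none. So Proposition 3(b) applies. To answer a call, choose one variable from each binary scope and try the at most $2^k$ assignments to these variables. Each assignment leaves a sum of unary and constant potentials, which is minimized under a term one variable at a time. □

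Proposition 3 gives the factor $16^k$, whereas the proofs in [10] give $2^k$. The smaller factor is recovered by combining EP with the branching idea of [10]. The next two propositions are proved in the Appendix.

**Proposition 4.** *For $f\in\texttt{SUB}$,* **MIN** *can be solved in time $2^{\delta}$ times a polynomial on* `acy-bDNNF`*, and $2^{\delta^*}$ times a polynomial on* `bDNNF`*. In the second case, $2^{\delta^*}(|C|+1)$ calls suffice.*

Finally, [10, Corollary 2] states that **MIN**[`SDNNF`, `SUB`] is FPT with respect to $d+\delta$, where $d$ is the depth of the circuit. If or-nodes have bounded fan-in, this follows from Theorem 1 by the unfolding argument given there: the unfolded tree has size $2^{\mathcal O(d)}$ and the same $\delta$. Unless FPT = W[1], the restriction on fan-in cannot be dropped.

**Proposition 5.** *With or-nodes of unbounded fan-in,* **MIN**[`SDNNF`, `SUB`] *is* W[1]*-hard with respect to $d$, even when $\delta=0$.*

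## 6 DISCUSSION

Table 1 compares the parameters. The two theorems of [10] now differ only in why the lists stay short at or-nodes. In a tree, the lists being merged come from disjoint subtrees. Under the strong parameter, the merged list is pruned.

| | `acy-SDNNF` | `acy-bDNNF` | `SDD` | `bDNNF` |
|---|---|---|---|---|
| [10] | $\delta$ | not treated | $\delta^*$ | not treated |
| This paper | $\beta\le\delta$ | $\beta$ | $\beta^*\le\delta^*$ | $\beta^*$ |

Table 1: Parameters for which submodular minimization is FPT.

**Related Work.** The problem, the dissimilarities, and the results for `acy-SDNNF` and `SDD` are due to Koriche et al. [10], and we know of no other proof of those results. Their bottom-up algorithm already uses submodular minimization to select one best assignment at each or-node when $\delta^*=0$. For linear costs all boundaries are empty, and EP is essentially the algorithm of Le Berre, Lonca and Marquis [11], which stores one partial assignment per node (see also [6]).

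Keeping a best partial solution for each assignment to a separator is the principle of nonserial dynamic programming [1], and the exchange argument is its usual justification. Shrinking a list whenever it becomes too long is familiar from algorithms based on representative sets [2]. What we add is that the dissimilarities bound a separator at each relevant node, and that terms can be compared by minimizing the *whole* cost function. The cost function then never has to be distributed over the circuit.

A different link between `DNNF` and nonlinear optimization is developed by Capelli, Del Pia and Di Gregorio [3]. They compile the structure of the objective into the circuit, whereas here the circuit is fixed before the objective is known.

**Perspectives.** Submodularity was used only to answer calls. Theorem 1 therefore holds for any family of cost functions that can be minimized in polynomial time under a partial assignment. It would be interesting to know whether the base 2 of Proposition 4 can also be reached for the local parameters $\beta$ and $\beta^*$.

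## APPENDIX

**Proof (of Proposition 4)** In the first case, let $k=\delta$ and call the children of decomposition nodes *key nodes*. In the second, let $k=\delta^*$ and count the or-nodes as key nodes too. Give two variables the same color if they belong to $\mathit{Var}(N)$ for exactly the same key nodes $N$.

As in the proof of Proposition 1, a set satisfying the relevant compatibility conditions lies on one side of every key node, so it is monochromatic. From each scope, collect the variables outside one of its largest color classes. The resulting set $Z$ is found in polynomial time and has size at most $k$.

For an assignment $\mathbf z$ to $Z$, define $f_{\mathbf z}$ as follows. Substitute $\mathbf z$ into every potential, so that each scope $Y$ becomes $Y\setminus Z$. For each variable of $Z$, add a unary potential equal to $0$ at the value prescribed by $\mathbf z$ and to $\infty$ at the other value. Then $f_{\mathbf z}$ equals $f$ on the models of $\mathbf z$ and is infinite elsewhere. So a call for $f_{\mathbf z}$ on $t$ is a call for $f$ on $t\wedge\mathbf z$. Run EP on $(C,f_{\mathbf z})$ for each of the at most $2^k$ choices of $\mathbf z$, and return the best answer.

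All scopes of $f_{\mathbf z}$ are monochromatic, so key nodes have empty boundaries. By Proposition 3 with parameter 0, each run takes polynomial time. In the second case, every $L(N)$ has at most one term. Only or-nodes are then pruned, with at most one call per child. Including Step 2, a run makes at most $|C|+1$ calls. □

**Proof (of Proposition 5)** In the Multicolored Clique problem, the vertices of a graph are partitioned into $q$ independent sets, and one asks for a clique meeting all of them. This is W[1]-hard with respect to $q$ [8]. We may assume that $q\ge3$ and that the sets $F_1,\dots,F_r$ of edges between the $r=\binom q2$ pairs of classes are nonempty. Take a variable $x_e$ for each edge $e$, and set

$$N_{r+1}=\top,\qquad N_j=\bigvee_{e\in F_j}(x_e\wedge N_{j+1}),\qquad f=\sum_{v}\ \bigvee_{e\ni v}x_e .$$

With each node $N_j$ shared, the circuit rooted at $N_1$ has linear size and depth $2r$. It is structured by the right-linear variable tree that lists the variables of $F_1,\dots,F_r$ in this order. All its and-nodes are Shannon nodes, so $\delta=0$. A disjunction of variables is submodular, so $f\in\texttt{SUB}$.

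A model selects at least one edge from each $F_j$, and its cost is the number of vertices touched by the selected edges. A model of cost $q$ touches exactly one vertex in each class, and these vertices are then pairwise adjacent. Conversely, the edges of a multicolored clique give a model of cost $q$. No model costs less, so the optimum is $q$ exactly when such a clique exists. □

## REFERENCES

[1] U. Bertelè and F. Brioschi, *Nonserial Dynamic Programming*, Academic Press, 1972.

[2] H. L. Bodlaender, M. Cygan, S. Kratsch, and J. Nederlof, 'Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth', *Inf. Comput.*, **243**, 86–111, (2015).

[3] F. Capelli, A. Del Pia, and S. Di Gregorio, 'A knowledge compilation take on binary polynomial optimization', arXiv:2311.00149, (2023).

[4] A. Darwiche, 'Decomposable negation normal form', *J. ACM*, **48**(4), 608–647, (2001).

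[5] A. Darwiche, 'SDD: A new canonical representation of propositional knowledge bases', in *Proc. of IJCAI*, pp. 819–826, (2011).

[6] A. Darwiche and P. Marquis, 'Compiling propositional weighted bases', *Artif. Intell.*, **157**(1–2), 81–113, (2004).

[7] R. G. Downey and M. R. Fellows, *Fundamentals of Parameterized Complexity*, Springer, 2013.

[8] M. R. Fellows, D. Hermelin, F. Rosamond, and S. Vialette, 'On the parameterized complexity of multiple-interval graph problems', *Theor. Comput. Sci.*, **410**(1), 53–61, (2009).

[9] S. Iwata, L. Fleischer, and S. Fujishige, 'A combinatorial strongly polynomial algorithm for minimizing submodular functions', *J. ACM*, **48**(4), 761–777, (2001).

[10] F. Koriche, D. Le Berre, E. Lonca, and P. Marquis, 'Fixed-parameter tractable optimization under DNNF constraints', in *Proc. of ECAI*, pp. 1194–1202, (2016).

[11] D. Le Berre, E. Lonca, and P. Marquis, 'On the complexity of optimization problems based on compiled NNF representations', arXiv:1410.6690, (2014).

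[12] J. B. Orlin, 'A faster strongly polynomial time algorithm for submodular function minimization', *Math. Program.*, **118**(2), 237–251, (2009).

[13] K. Pipatsrisawat and A. Darwiche, 'New compilation languages based on structured decomposability', in *Proc. of AAAI*, pp. 517–522, (2008).

[14] A. Schrijver, 'A combinatorial algorithm minimizing submodular functions in strongly polynomial time', *J. Combin. Theory Ser. B*, **80**(2), 346–355, (2000).
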